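# Sharp Representability Laws for Generative Enhancement in Federated Masked Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative learning has been proposed as a way to strengthen federated masked image modeling (MIM) on heterogeneous data. The supporting theorem of FedMAGE orders lower bounds on representability. These bounds contain an unspecified perturbation, and the server-side bound assumes that synthetic data reproduce the global semantic statistics. In this paper, we determine the representability itself, in the same model and without that assumption. With $M$ samples in dimension $d$, each of the three FedMAGE objectives has error $(1+o(1))\kappa d^{9/5}/(M+\kappa d^{9/5})$ for an explicit constant $\kappa$. Local generation reduces $\kappa$ exactly when its weight exceeds an explicit threshold. The learned generators violate the consistency assumption, and refining on their samples leaves $\kappa$ unchanged. We then show that adding noise to the synthetic samples lowers the error to $O(d^{1/5}/M)$, a gain of order $d^{8/5}$ in sample size. A one-round protocol in which the server sees only the client decoders attains the same rate, which no rotation-equivariant learner can improve even with all the raw data.

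## 1 Introduction

Federated self-supervised learning trains one encoder from unlabeled data held by clients with different distributions. Its theory commonly measures success by the representability $r_k\in[0,1]$, the squared length of the projection of a semantic direction $e_k$ onto the encoder's row space (Wang et al., 2022; Chen et al., 2026a).

FedMAGE (Anonymous, 2027) adds two generative stages to federated MIM: a variational autoencoder (VAE) loss at each client, and masked training on synthetic samples at the server. Its Theorem 3.1 gives bounds of the form $r_k\ge 1-4\delta_d^2/(Cd^{2/5}+o(d^{2/5}))^2$, with a larger $C$ for the generative objectives than for MIM.

This leaves three gaps. First, ordering lower bounds does not order the errors. Second, $\delta_d$ is not estimated, so no sample size is known to suffice. Third, the server-side statement assumes semantic consistency of the generators, although the model already determines what they learn. We therefore ask:

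*How much does generative learning change the actual representation error, and can it change the rate?*

Our contributions are as follows:

- We find the asymptotically exact error of all three objectives, for every global minimizer and without rank, perturbation or consistency assumptions. At the FedMAGE weights, local generation divides the required sample size by more than $9/4$, but the threshold stays at order $d^{9/5}$.
- We show that the consistency assumption fails for the learned generators. It is also insufficient: a perfect generator can make the error larger than that of plain MIM.
- We show that noisy refinement achieves $r_k\to1$ once $M\gg d^{1/5}$. Throughout $d^{1/5}\ll M\ll d^{9/5}$, all three original objectives have $r_k\to0$. For $M\gg d^{1/4}$, we obtain the same rate with an explicit one-round protocol.

## 2 Related Work

### 2.1 Federated Self-Supervised Learning

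The data model and the representability vector come from Wang et al. (2022), who proved $r_k\ge1-O(d^{-4/5})$ for a contrastive objective. Chen et al. (2026a) obtained this order for MIM, and Chen et al. (2026b) gave lower bounds for general masking policies. Both MIM analyses replace reconstruction by an alignment loss without a decoder, and use an unspecified polynomial sample size. We analyze the reconstruction loss itself. Our results show that it needs order $d^{13/5}$ samples to reach error $d^{-4/5}$, whereas noisy refinement needs order $d$.

### 2.2 Masked and Generative Linear Models

Bisulco et al. (2025) and Sun (2026) describe minimizers of linear masked autoencoders. Wortsman et al. (2026) study masked ridge regression, and Medina Moreira et al. (2026) study a tied rank-one autoencoder, both with sample size proportional to dimension. These works do not treat a joint masked and variational loss or learned synthetic data.

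Several of our ingredients are known. Wang & Ziyin (2022) reduce linear VAEs to regularized matrix factorization, and we use the factorized form of the nuclear norm (Srebro et al., 2004). Input noise acts as a ridge penalty (Bishop, 1995). Sampling from a fitted latent distribution appears in Dai & Wipf (2019) and Ghosh et al. (2020). Fan et al. (2019) use noise symmetry to show that averaged local eigenspaces attain the centralized rate.

## 3 Theoretical Analysis of Generative Enhancement

### 3.1 Problem Setup

**Client Data and Local Objectives.** Let $N=\Theta(d^{1/20})$, $\tau=d^{1/5}$, $\mu=d^{-1/5}$ and $\mathcal S=\mathrm{span}\{e_1,\dots,e_N\}$. Each of the $N$ clients holds $n$ independent samples, and $M=Nn$. The two dominant classes of client $i$ have equal sizes and follow
$$x=\pm e_i-\tau\sum_{k\in[N]\setminus\{i\}}q_ke_k+\mu\xi ,$$
with independent $q_k\sim\mathrm{Bernoulli}(1/2)$ and $\xi\sim\mathcal N(0,I_d)$. FedMAGE does not specify its rare samples. We allow each client up to $n/N^2$ of them, of the form $y+\mu\xi$ with arbitrary fixed $y\in\mathcal S$ and $\|y\|_\infty\le\tau$.

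The encoder is $W\in\mathbb R^{c\times d}$ and the decoder is $V\in\mathbb R^{d\times c}$. A mask $m$ hides each coordinate independently with probability $p$. With $x$ uniform over the samples of client $i$, set
$$\mathcal L^{(i)}_{\rm MIM}=\mathbb E\|VW(x\odot m)-x\odot(1-m)\|^2,$$
$$\mathcal L^{(i)}_{\rm VAE}=\mathbb E\Big[\mathbb E_{z\sim\mathcal N(Wx,\sigma^2I)}\|Vz-x\|^2+\beta D_{\rm KL}\big(\mathcal N(Wx,\sigma^2I)\,\|\,\mathcal N(0,I)\big)\Big].$$
The client model $(W_i,V_i)$ minimizes $\mathcal L^{(i)}_{\rm loc}=\mathcal L^{(i)}_{\rm MIM}+\lambda\mathcal L^{(i)}_{\rm VAE}$. We fix $p\in(0,1)$ and $\lambda,\beta,\sigma>0$, write $b=p(1-p)$, and assume $\lambda\ne b$. The FedMAGE theorem takes $\lambda=\beta=1$.

**Global Objectives and Server Refinement.** The masked loss on a synthetic distribution depends only on its second moment $\Gamma$, so we denote it by $\mathcal L_{\rm srv}[\Gamma]$. FedMAGE generates $\tilde x=V_iz$ with $i$ uniform and $z\sim\mathcal N(0,I)$. This has second moment $\widetilde\Sigma=\frac1N\sum_iV_iV_i^\top$. We compare
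$$\mathcal L_{\rm MIM}=\tfrac1N\textstyle\sum_i\mathcal L^{(i)}_{\rm MIM},\qquad \mathcal L_{\rm Gen}=\tfrac1N\sum_i\mathcal L^{(i)}_{\rm loc},$$
$$\mathcal L_{\rm Global}=\mathcal L_{\rm Gen}+\mathcal L_{\rm srv}[\widetilde\Sigma],\qquad \mathcal L_{\rm Noisy}=\mathcal L_{\rm Gen}+\mathcal L_{\rm srv}[\widetilde\Sigma+\tau^2I].$$
The first three are the FedMAGE objectives. The fourth uses $\tilde x=V_iz+\tau\xi$.

For a global minimizer of $\mathcal L_\star$, let $r_k^\star=\|\Pi_{\mathrm{row}(W)}e_k\|^2$. With fewer than $d$ samples, an infimum may be reached only in the limit. Our results then apply to the limiting product $VW$, as made precise in Appendix A.1.

### 3.2 Generation Changes the Constant and Noisy Refinement Changes the Rate

Define
$$\mathcal E(\kappa)=\frac{\kappa d^{9/5}}{M+\kappa d^{9/5}},\qquad \kappa_\lambda=\left[\frac{b(1-p+2\lambda)}{(1-p+\lambda)(\lambda-b)}\right]^2,\qquad \kappa'_\lambda=\left[\frac{3b+2(1+p)\lambda}{\lambda-b}\right]^2 .$$

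**Theorem 3.1. (Exact Representability under Generative Learning).** *Let $c=N$ and $M/d^{1/5}\to\infty$. With probability tending to one, the following hold uniformly over $k\in[N]$ and all global minimizers.*

1. *Before server refinement,*
$$1-r_k^{\rm MIM}=(1+o(1))\,\mathcal E(1),\qquad 1-r_k^{\rm Gen}=(1+o(1))\,\mathcal E(\kappa_\lambda).$$
2. *The learned generators satisfy $\|\widetilde\Sigma\|=O(d^{9/40})$, and*
$$1-r_k^{\rm Global}=(1+o(1))\,\mathcal E(\kappa_\lambda).$$
3. *With noisy refinement,*
$$1-r_k^{\rm Noisy}\le(1+o(1))\,\kappa'_\lambda\,\frac{d^{1/5}}{M},$$
*with asymptotic equality when $M\ge d^{1/4}$.*

**Proof Sketch.** Each objective is a low-rank regression with a nuclear-norm penalty. Its optimality conditions express the encoder's row space as a graph over $\mathcal S$. To leading order, the slope is the sample correlation between noise and semantic coordinates, of size $\tau\mu\sqrt{d/M}$, divided by the input variance of the noise coordinates. That variance has order $\mu^2$ for the original objectives and $\tau^2$ under noisy refinement. A separate estimate shows that client decoders do not suffer this amplification, which controls $\widetilde\Sigma$. Appendix A.3 gives the full proof.

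Part 1 turns the local claim of FedMAGE into a comparison of actual errors. Since $b/(1-b)\le1/3$ and $(3-p)/(2-p)<2$, we have $\kappa_1<4/9$ for every $p$. At $p=3/4$, the saving in samples is $1/\kappa_1=(65/27)^2\approx5.8$. Solving a quadratic inequality gives
$$\kappa_\lambda<1\iff\lambda>\tfrac12(1-p)\Big(3p-1+\sqrt{9p^2+2p+1}\Big),$$
so a smaller generative weight is harmful.

Part 2 settles the server-side claim. Assumption A.5 of FedMAGE requires $\widetilde\Sigma$ to match the population second moment $\bar\Sigma$ on $\mathcal S$ up to $o(d^{2/5})$. All eigenvalues of $\bar\Sigma$ on $\mathcal S$ are at least $(\frac14-o(1))d^{2/5}$, so the assumption fails. Enforcing it would not guarantee a gain either.

**Proposition 3.2. (A Perfect Generator Can Hurt).** *Let $c=N$, $p=1/2$, $\lambda=1$ and $M\ge d^{5/4}$. With probability tending to one, minimizers of $\mathcal L_{\rm Gen}+\mathcal L_{\rm srv}[\bar\Sigma]$ have $1-r_k=(1+o(1))\mathcal E(25/16)$ for all $k\in[N]$.*

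The corresponding constants are $1$ for MIM and $25/81$ for local generation. This does not contradict the inequalities between lower bounds in FedMAGE, but it shows that they do not rank the methods. The $d^{9/5}$ threshold also persists for much wider encoders.

**Proposition 3.3. (Wide Encoders).** *If $M\ge d^{5/4}$, Parts 1 and 2 of Theorem 3.1 hold for every width $N\le c=o(d)$.*

## 4 One-Round Noisy Refinement

The gain in Part 3 comes from the ridge effect of the noise, while $\mathcal L_{\rm Gen}$ supplies the semantic information. Like $\mathcal L_{\rm Global}$, that objective is a surrogate involving all client losses. We now show that the generators alone can carry this information.

### 4.1 Local Training and Calibrated Generation

1. Client $i$ minimizes $\mathcal L^{(i)}_{\rm loc}$ at width $N$ and uploads $V_i$. To break ties symmetrically, it applies a private uniformly random signed permutation to the coordinates before solving, and undoes it afterwards.
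2. The server generates $\tilde x=V_iz+\tau\xi$, with $i$ uniform and $z\sim\mathcal N(0,\frac{2\sigma^2}{\beta}V_i^\top V_i)$.
3. The server minimizes only the masked loss on this distribution, at any width $c\ge N$.

The latent covariance in Step 2 equals the second moment of the client's codes $W_ix$, by (2) below. It therefore needs no extra communication.

### 4.2 Global Representability and Optimality

**Theorem 4.1. (One Round Attains the Pooled Rate).** *If $n/d^{1/5}\to\infty$, then with probability tending to one every server minimizer satisfies $\max_{k\le N}(1-r_k)=O(d^{1/5}/M)$.*

A lower bound must exclude a learner that simply outputs $\mathcal S$. We use the class of learners whose output rotates with the data, which includes PCA.

**Proposition 4.2. (Equivariant Benchmark).** *Let $M/d^{1/5}\to\infty$. Every orthogonally equivariant map from the raw samples of all clients to an $N$-dimensional subspace has $\mathbb E[1-r_k]\ge(2-o(1))d^{1/5}/M$ for each $k\in[N]$.*

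Masking depends on the basis, so this is a benchmark and does not bound every masked method.

## 5 Conclusion

We determined the representation error of the three FedMAGE objectives. Local generation changes its constant, and the original refinement has no leading-order effect. Noisy refinement improves the rate by a factor of order $d^{8/5}$, and one round of decoder uploads suffices for this. The results concern global minimizers of the linear model, with exact expectations over masks and synthetic samples. They do not cover the degenerate weight $\lambda=b$, FedAvg iterates or deep networks.

## A Appendix

### A.1 Notation and Complete Problem Setup

Subscripts $1$ and $2$ denote the first $N$ and the last $d'=d-N$ coordinates. Matrix $O(\cdot)$ and $o(\cdot)$ terms refer to the operator norm. Between positive semidefinite matrices, $\lesssim$ and $\asymp$ refer to the Loewner order. Constants depend only on $p,\lambda,\beta,\sigma$ and the constants in $N=\Theta(d^{1/20})$. Set
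$$a=(1-p)^2+\lambda,\qquad g=b+\lambda,\qquad \omega=\lambda\sigma\sqrt{\beta/2},\qquad s=\tau^2/4\asymp N^8,$$
$$L=\big(s(I_N+\mathbf 1\mathbf 1^\top)\big)^{1/2},\qquad P=I_N-\mathbf 1\mathbf 1^\top/N,\qquad \theta_\nu=\mu\sqrt{d'/\nu},\qquad\theta=\theta_M .$$
Thus $\theta_n=\sqrt N\theta$ and $\theta^2/s=(4+o(1))d^{1/5}/M\to0$. Pure MIM corresponds to $\lambda=0$.

Let $X=[X_1\ X_2]$ have rows $x^\top/\sqrt\nu$, for the $\nu=n$ samples of one client or the $\nu=M$ pooled samples. Put $\Sigma=X^\top X$ and $\Delta=\mathrm{Diag}\,\Sigma$. Averaging over masks and latent noise turns each objective, up to a constant, into
$$\mathrm{tr}(THT^\top)-2\,\mathrm{tr}(TG)+\lambda\sigma^2\|V\|_F^2+\tfrac{\lambda\beta}2\|WX^\top\|_F^2,\qquad T=VW .$$
Here
$$H=a\Sigma+b\Delta+A[\Gamma],\qquad G=g\Sigma-b\Delta+B[\Gamma],$$
$$A[\Gamma]=(1-p)^2\Gamma+b\,\mathrm{Diag}\,\Gamma,\qquad B[\Gamma]=b(\Gamma-\mathrm{Diag}\,\Gamma),$$
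and $\Gamma=0$ when there is no server term. Almost surely $H\succ0$. Since $\pm G\preceq CH$ for a constant $C$, the matrix $F=GH^{-1/2}$ satisfies $FF^\top\lesssim H$.

The two penalties sum to at least $2\omega\|TX^\top\|_*$. This is their infimum over factorizations of $T$: take the columns of $V$ along left singular vectors of $TX^\top$, completed to a basis of $\mathrm{col}(T)$, and optimize their lengths. Hence the problem is to minimize
$$\Phi(T)=\|TH^{1/2}-F\|_F^2+2\omega\|TX^\top\|_*\quad\text{over }\mathrm{rank}\,T\le c. \tag{1}$$
A minimizer of (1) always exists, and every limit point of $VW$ along a minimizing sequence is one. Write $R=T\Sigma T^\top$. For $\lambda>0$, stationarity under $(W,V)\mapsto(E^{-1}W,VE)$ gives
$$\sigma^2V^\top V=\tfrac\beta2W\Sigma W^\top,\qquad\text{and so}\qquad VV^\top=\sigma^{-1}\sqrt{\beta/2}\;R^{1/2}. \tag{2}$$
We prove our results for all minimizers of (1). If no optimal factorization exists, $\mathrm{row}(W)$ means $\mathrm{row}(T)$ and (2) defines the generator covariance. If $\mathrm{rank}\,T=c$, every factorization has $\mathrm{row}(W)=\mathrm{row}(T)$.

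### A.2 Technical Preliminaries

We use two standard facts (Vershynin, 2012, Corollary 5.35 and Remark 5.40).

- A standard Gaussian $j\times l$ matrix with $j\ge l$ has all singular values within $\sqrt l+t$ of $\sqrt j$, with probability at least $1-2e^{-t^2/2}$.
- For $j\ge N$ i.i.d. vectors in $\mathbb R^N$ of sub-Gaussian norm $O(1)$, the sample second moment is within $O(\sqrt{N/j})$ of its mean, with probability at least $1-2e^{-N}$.

**Lemma A.1. (Sample Statistics).** *With probability tending to one, the following hold for all clients and for the pooled data.*

1. *$\|X_2\|\lesssim\mu+\theta_\nu$, and $\Sigma_{21}=\theta_\nu Q\Sigma_{11}^{1/2}$ with $Q^\top Q=I+O(1/N)$. If $\nu\ge d$, then $\Sigma_{22}$ and $\Delta_{22}$ both equal $\mu^2I+O(\mu\theta_\nu)$.*
2. *For client $i$ and all $x\in\mathbb R^N$ with $x_i=0$,*
$$\|X_1x\|^2=(1+O(1/N))\|Lx\|^2,\qquad \|X_1e_i\|^2\lesssim s/N^2,$$
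$$|\langle X_1e_i,X_1x\rangle|\lesssim N^{-1/2}\|X_1e_i\|\,\|Lx\|.$$
3. *For the pooled data, after absorbing a factor $I+O(1/N)$ into $Q$,*
$$L^{-1}\Sigma_{11}L^{-1}=I+O(1/N),\qquad \Delta_{11}=2s(I+O(1/N)),\qquad\Sigma_{21}=\theta QL .$$

*Proof.* The block $X_2$ is Gaussian and independent of $X_1$. Given $X_1$, the matrix $\sqrt{d'}Q$ is standard Gaussian. The first fact and a union bound give (1).

For (2), write $x_{-i}=x-x_ie_i$ and whiten by the quadratic form $x_i^2+\|Lx_{-i}\|^2$. The semantic part of a dominant sample then has sub-Gaussian norm $O(1)$. Its second moment, averaged over the two classes, is $I+O(\mu^2)$. Since $n\gg N^3$, the second fact applied to each class shows that the dominant rows contribute $I+O(1/N)$.

Each column of the rare rows has squared norm $O(\tau^2/N^2+\mu^2)=O(s/N^2)$. These rows therefore map $x$ to a vector of norm $O(N^{-1/2}\|Lx\|)$. The three estimates follow.

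By (2), client $i$ has $\|X_1x\|^2=\|Lx_{-i}\|^2+O(1/N)\|Lx\|^2$ for every $x$. The average of $\|Lx_{-i}\|^2$ over $i$ is $s\|x\|^2+s(1-2/N)(\mathbf 1^\top x)^2$, which proves (3). □

We work on this event from now on. Fix a constant $C_0\geq 1$ such that $\Sigma\asymp\mathrm{diag}(\Sigma_{11},\mu^2I)$ whenever $\nu\ge C_0d$.

**Lemma A.2. (Optimality Conditions).** *Let $T$ minimize (1).*

1. *$THT^\top+\omega R^{1/2}=GT^\top$, and $THT^\top\preceq FF^\top$.*
2. *For $u\in\mathrm{col}(T)$ and $w=T^\top u$, we have $Hw+X^\top\zeta=Gu$ with $\|\zeta\|\le\omega\|u\|$. If $\Sigma\succ0$, then $\zeta=\omega XT^\top(R^{1/2})^\dagger u$.*
3. *Suppose $c=N$, $\|F^\top(x,0)\|\lesssim\|Lx\|$ and $\|F^\top(0,y)\|=o(\sqrt s)\|y\|$. Then $\|TH^{1/2}-F\|=o(\sqrt s)$. If also $\|F^\top(x,0)\|\gtrsim\sqrt s\|x\|$, then $\mathrm{rank}\,T=N$ and $\|u_2\|=o(\|u_1\|)$ on $\mathrm{col}(T)$.*

*Proof.* Differentiate $\Phi((I+tE)T)$ at $t=0$. The rank is locally constant, so the nuclear norm has derivative $\mathrm{tr}(ER^{1/2})$. As $E$ is arbitrary, the identity in Part 1 follows. It gives
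$$\|H^{1/2}T^\top x\|^2\le x^\top GT^\top x\le\|F^\top x\|\,\|H^{1/2}T^\top x\|,$$
which is the stated inequality.

Part 2 is the subgradient condition for the convex function $\Phi$ on the linear space $\{T':\mathrm{col}(T')\subseteq\mathrm{col}(T)\}$. When $\Sigma\succ0$, we have $\mathrm{col}(TX^\top)=\mathrm{col}(T)$. On this space every subgradient agrees with the polar factor of $TX^\top$, which gives the formula for $\zeta$.

For Part 3, compare $T$ with $F_NH^{-1/2}$, where $F_N$ is a best rank-$N$ approximation of $F$. Since $H\succeq a\Sigma$, the penalty of this competitor is $O(\|F_N\|_*)=O(\mathrm{tr}L+N\sqrt s)=O(N\sqrt s)$. Thus $E=F-TH^{1/2}$ satisfies
$$\|E\|_F^2\le\textstyle\sum_{j>N}\sigma_j(F)^2+O(N\sqrt s).$$
As in Gu (2015), apply Weyl's inequality $\sigma_j(E)\ge\sigma_{j+N}(F)$ for $j\ge2$. This leaves $\|E\|^2\le\sigma_{N+1}(F)^2+O(N\sqrt s)=o(s)$.

If $x\perp\mathrm{col}(T)$, then $F^\top x=E^\top x$, and the additional hypothesis forces $\|x_1\|=o(\|x\|)$. So $\mathrm{col}(T)^\perp$, whose dimension is at least $d'$, is a graph over $\mathcal S^\perp$ with slope $o(1)$. Taking complements finishes the proof. □

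### A.3 Theory Results

**Lemma A.3. (Learned Generators).** *At any width, each client minimizer satisfies $R_{11}\lesssim L^2$ and $\|R_{22}\|\lesssim\theta_n^2$. If $n\ge C_0d$, then also $\|(R^{1/2})_{22}\|\lesssim\theta_n^2$ and $\mathrm{rank}\,T\le N$. Consequently,*
$$\|\widetilde\Sigma\|\lesssim\sqrt{Ns},\qquad\|[\widetilde\Sigma_{21}\ \widetilde\Sigma_{22}]\|\lesssim\sqrt N\theta,\qquad\|\widetilde\Sigma_{22}\|\lesssim N\theta^2\ \text{ if }n\ge C_0d. \tag{3}$$

*Proof.* Lemma A.2(1) gives $aR\preceq FF^\top\lesssim H$. This proves the bound on $R_{11}$, and the bound on $R_{22}$ when $n<C_0d$.

Let $\nu=n\ge C_0d$. By Lemma A.1(2), the eigenvalues of $\Sigma_{11}^{-1/2}\Delta_{11}\Sigma_{11}^{-1/2}$ lie within $o(1)$ of $\{0,1,2\}$. Those of $\Sigma_{11}^{-1/2}G_{11}\Sigma_{11}^{-1/2}$ therefore lie near the nonzero numbers $\lambda+b,\lambda,\lambda-b$. The rest of the argument uses only $\omega>0$ and the following facts:
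$$\begin{gathered}H\asymp\Sigma\asymp\mathrm{diag}(\Sigma_{11},\mu^2I),\qquad \Sigma_{11}^{1/2}G_{11}^{-1}\Sigma_{11}^{1/2}=O(1),\qquad H_{21},G_{21},\Sigma_{21}=O(\theta_\nu)\Sigma_{11}^{1/2},\\ H_{22}=(a+b)\mu^2I+O(\mu\theta_\nu),\qquad\Sigma_{22}=\mu^2I+O(\mu\theta_\nu),\qquad G_{22}=O(\mu^2).\end{gathered} \tag{4}$$

Using the singular value decomposition of $T\Sigma^{1/2}$, write $T=U\Lambda\Omega^\top$, where $U^\top U=\Omega^\top\Sigma\Omega=I$ and $\Lambda\succ0$ is diagonal. Then $R^{1/2}=U\Lambda U^\top$ and $\Xi:=\Omega^\top H\Omega\asymp I$. Both $\Sigma_{11}^{1/2}\Omega_1$ and $\mu\Omega_2$ are $O(1)$. Lemma A.2 becomes
$$H\Omega\Lambda+\omega\Sigma\Omega=GU,\qquad U(\Lambda\Xi+\omega I)=G\Omega .$$
The first block of the first equation gives $\Sigma_{11}^{1/2}U_1(I+\Lambda)^{-1}=O(1)$. Its second block then gives
$$\mu^2\Omega_2\big((a+b)\Lambda+\omega I\big)(I+\Lambda)^{-1}=O(\theta_\nu+\mu^2\|U_2\|).$$
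The diagonal factor on the left has bounded inverse, so $\mu^2\|\Omega_2\|\lesssim\theta_\nu+\mu^2\|U_2\|$. The second equation now yields
$$\|U_2(\Lambda\Xi+\omega I)\|\lesssim\theta_\nu+\mu^2\|U_2\|.$$
Both $(\Lambda\Xi+\omega I)^{-1}=\Xi^{-1}(\Lambda+\omega\Xi^{-1})^{-1}$ and $(\Lambda\Xi+\omega I)^{-1}\Lambda=(\Xi+\omega\Lambda^{-1})^{-1}$ are $O(1)$. Since $\mu\to0$, we obtain
$$\|U_2\|+\|U_2\Lambda\|\lesssim\theta_\nu .$$
This bounds $R_{22}=U_2\Lambda^2U_2^\top$ and $(R^{1/2})_{22}=U_2\Lambda U_2^\top$. As $\|U_2\|<1$, the matrix $U_1$ is injective, so $\mathrm{rank}\,T\le N$.

Finally, $\|R\|\lesssim Ns$, and the last $d'$ rows of $R^{1/2}$ have norm $\|R_{22}\|^{1/2}$. Averaging (2) over clients proves (3). □

**Lemma A.4. (The Encoder Row Space).** *Let $c=N$, and let $X$ be the pooled data if $\omega>0$. Suppose $1/N\le\varepsilon=o(1)$, $\mu^2\lesssim h\lesssim s$ and $\theta^2\lesssim\varepsilon h$. Suppose that $Q,\hat H^{\pm1},\hat G^{\pm1}$ are $O(1)$ and*
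$$\begin{aligned}L^{-1}H_{11}L^{-1}&=\hat H+O(\varepsilon),& H_{21}L^{-1}&=\theta(aQ+O(\varepsilon)),& H_{22}&=h(I+O(\varepsilon)),\\ L^{-1}G_{11}L^{-1}&=\hat G+O(\varepsilon),& G_{21}L^{-1}&=\theta(gQ+O(\varepsilon)),&\|G_{22}\|&\lesssim\min(h,\varepsilon s).\end{aligned}$$
*Then every minimizer has $\mathrm{col}(T)=\{(x,Jx)\}$ and $\mathrm{row}(T)=\{(x,Kx)\}$, with $x$ ranging over $\mathbb R^N$, where $\|JL\|\lesssim\theta$ and*
$$K=\frac\theta h\Big[Q\big(g\hat G^{-1}\hat H-aI\big)+O(\varepsilon)\Big]L. \tag{5}$$

*Proof.* We have $H\asymp\mathrm{diag}(L^2,hI)$, so
$$\|F^\top x\|^2\asymp\|L^{-1}(Gx)_1\|^2+\|(Gx)_2\|^2/h .$$
Hence $\|F^\top(x,0)\|\asymp\|Lx\|$ and $\|F^\top(0,y)\|^2\lesssim\varepsilon s\|y\|^2$. By Lemma A.2(3), $\mathrm{col}(T)$ is the graph of some $J=o(1)$.

Take $u\in\mathrm{col}(T)$, and put $w=T^\top u$ and $\ell=\|Lu_1\|$. Then $\|u\|\lesssim\ell/\sqrt s\lesssim\varepsilon\ell$. Lemma A.2(1) gives $\|Lw_1\|+\sqrt h\|w_2\|\lesssim\ell$. The first block of Lemma A.2(2), multiplied by $L^{-1}$, gives
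$$\hat HLw_1-\hat GLu_1=O(\varepsilon\ell+\theta\|w_2\|+\theta\|u_2\|)=o(\ell). \tag{6}$$
Thus $\|Lw_1\|\asymp\ell$, and $\mathrm{row}(T)$ is the graph of some $K$. Put $\alpha_J=\|JL\|$ and $\alpha_K=h\|KL^{-1}\|$. Then $\|u_2\|\le\alpha_J\ell/s$ and $h\|w_2\|\lesssim\alpha_K\ell$.

We claim that $\|X_2^\top\zeta\|\lesssim\varepsilon(\theta+\alpha_K)\ell$. If $M<C_0d$, this follows from $\|X_2\|\lesssim\theta$. Otherwise $\zeta=Xw'$ for some $w'\in\mathrm{row}(T)$, and $\|Lw'_1\|\lesssim\|\zeta\|\lesssim\varepsilon\ell$. The claim then follows from $X_2^\top\zeta=(\Sigma_{21}+\Sigma_{22}K)w_1'$.

The second block of Lemma A.2(2) therefore reads
$$hw_2=\theta Q(gLu_1-aLw_1)+O\big(\varepsilon(\theta+\alpha_J+\alpha_K)\ell\big). \tag{7}$$
In particular, $\alpha_K\lesssim\theta+\varepsilon\alpha_J$.

By Lemma A.2(1), $Gw\in\mathrm{col}(T)$, so $(Gw)_2=J(Gw)_1$. The vector $L^{-1}(Gw)_1=\hat GLw_1+o(\ell)$ has norm of order $\ell$, and hence ranges over all of $\mathbb R^N$. Since $\|(Gw)_2\|\lesssim(\theta+\alpha_K)\ell$, we get $\alpha_J\lesssim\theta+\alpha_K$.

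Together these give $\alpha_J,\alpha_K\lesssim\theta$, so the error in (6) is $O(\varepsilon\ell)$. Solving (6) for $Lu_1$ and substituting in (7) proves (5). □

**Lemma A.5. (From Slope to Representability).** *The graph of $K$ has $1-r_k\le\|Ke_k\|^2$. If $K=\varrho(QP+o(1))$ with $\varrho\neq0$ and $Q^\top Q=I+o(1)$, then $1-r_k=(1+o(1))\varrho^2/(1+\varrho^2)$, uniformly in $k$ and $\varrho$.*

*Proof.* The projection formula gives $1-r_k=e_k^\top K^\top K(I+K^\top K)^{-1}e_k$, which implies the first claim. Let $E=K^\top K/\varrho^2=P+o(1)$ and $f(t)=\varrho^2t/(1+\varrho^2t)$. For $t\ge0$, we have $|f(t)/f(1)-1|\le|t-1|$. Hence $|e_k^\top f(E)e_k/f(1)-1|\le\|(E-I)e_k\|=o(1)$. □

**Proof of Theorem 3.1.** The bound on $\widetilde\Sigma$ is (3), since $\sqrt{Ns}\asymp d^{9/40}$. Note that $sL^{-2}=P+O(1/N)$. For MIM, Gen and Global, Lemma A.1 and (3) therefore give the $11$ and $21$ block hypotheses of Lemma A.4, with $\varepsilon=1/N$ and
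$$\hat H=aI+2bP,\qquad\hat G=gI-2bP .$$
The matrix $\hat G$ is invertible because $g-2b=\lambda-b\neq0$.

**Part I: The original objectives for $M\ge d^{5/4}$.** Here $\theta/\mu\le d^{-1/8}$ and $N\theta^2/\mu^2\lesssim d^{-1/5}$, and both are $o(1/N)$. The remaining hypotheses of Lemma A.4 thus hold with $h=(a+b)\mu^2$. We compute
$$g\hat G^{-1}\hat H-aI=\frac{2b(a+g)}{\lambda-b}P .$$
Since $PL=\sqrt sP$ and $\|L\|=\sqrt{(N+1)s}$, equation (5) gives $K=\varrho(QP+O(N^{-1/2}))$, where
$$\varrho^2=\frac{4b^2(a+g)^2}{(\lambda-b)^2}\cdot\frac{\theta^2s}{(a+b)^2\mu^4}=(1+o(1))\,\kappa_\lambda\frac{d^{9/5}}M .$$
Lemma A.5 gives the three formulas, because $\kappa_0=1$.

**Part II: The original objectives for $M<d^{5/4}$.** Now $\mathcal E(\kappa_\lambda)\to1$, so we must show that $r_k\to0$. Let $\eta=\mu+\theta$. We have $FF^\top\lesssim H$, $H_{11}\lesssim L^2$ and $\|H_{22}\|\lesssim\eta^2+\sqrt N\theta=o(s)$. Also,
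$$\|F^\top(x,0)\|^2\ge x^\top G_{11}H_{11}^{-1}G_{11}x\gtrsim s\|x\|^2 .$$
So all of Lemma A.2(3) applies.

For $u\in\mathrm{col}(T)$, put $w=T^\top u$, $v=gu-aw$ and $\ell=\|u\|+\|w\|$. With $\Gamma\in\{0,\widetilde\Sigma\}$, Lemma A.2(2) becomes
$$\Sigma v=b\Delta(u+w)+X^\top\zeta+A[\Gamma]w-B[\Gamma]u. \tag{8}$$
The second block and (3) give
$$\|Lv_1\|\lesssim\frac{\eta^2+\eta+\sqrt N\theta}{\theta}\,\ell\lesssim\big(\theta+\sqrt{M/d}+\sqrt N\big)\ell=o(\sqrt s)\,\ell .$$
Hence $gu_1=aw_1+o(\ell)$. As $\|u\|\lesssim\|u_1\|$, it follows that $\ell\lesssim\|w\|$.

Multiply the first block of (8) by $L^{-1}$. Every term other than $bL^{-1}\Delta_{11}(u_1+w_1)$ is $O(\|Lv_1\|+(\theta+\sqrt N)\ell)=o(\sqrt s)\ell$. Since $L^{-1}\Delta_{11}=2\sqrt s(P+o(1))$, we get $P(u_1+w_1)=o(\ell)$, and therefore $Pw_1=o(\|w\|)$. Every $w\in\mathrm{row}(T)$ thus satisfies
$$|e_k^\top w|\le\|Pw_1\|+N^{-1/2}\|w\|=o(\|w\|),$$
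which means $r_k=o(1)$.

**Part III: Noisy refinement.** The noise adds $hI$ to $H$, where $h=(1-p)\tau^2=4(1-p)s$, and leaves $G$ unchanged. Take $\varepsilon=1/N+\theta^2/s$. Both $H_{22}-hI$ and $G_{22}$ are $O(\eta^2+\sqrt N\theta)=O(\varepsilon s)$. So Lemma A.4 applies with $\hat H=aI+(2b+h/s)P$, and gives
$$K=\varrho\big(QP+O(\varepsilon)L/\sqrt s\big),\qquad\varrho=\frac\theta{\sqrt s}\cdot\frac{g+2b(a+g)s/h}{\lambda-b}.$$
Here $\varrho^2=(1+o(1))\kappa_\lambda'd^{1/5}/M$. Since $\|Le_k\|=\sqrt{2s}$, we have $\|Ke_k\|^2=(1+o(1))\varrho^2$, which proves the upper bound. If $M\ge d^{1/4}$, then $\varepsilon\lesssim1/N$, and the second claim of Lemma A.5 gives equality. □

**Proof of Proposition 3.2.** The computation in Lemma A.1 gives $\bar\Sigma=\mathrm{diag}(L(I+O(1/N))L,\mu^2I)$. Repeat Part I with
$$a=g=\tfrac54,\qquad\hat H=\tfrac32I+P,\qquad\hat G=\tfrac32I-P,\qquad h=2\mu^2 .$$
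Then $g\hat G^{-1}\hat H-aI=5P$, and $\varrho^2=25\theta^2s/(4\mu^4)=(\frac{25}{16}+o(1))d^{9/5}/M$. □

**Proof of Proposition 3.3.** Client minimizers have rank at most $N$ by Lemma A.3. The pooled Gen and Global problems satisfy (4), by (3) and $N\theta^2\lesssim\mu\theta$. Their minimizers therefore also have rank at most $N$, and so are minimizers for width $N$. By (2) and $\Sigma\succ0$, we have $\mathrm{col}(W)=\mathrm{row}(V)$, so $\mathrm{row}(W)=\mathrm{row}(T)$. This proves the claim for Gen and Global.

For MIM, $TH^{1/2}$ is a best rank-$c$ approximation of $F$. So $\mathrm{row}(T)$ is spanned by $c$ leading generalized eigenvectors of $(G^2,H)$, whose eigenvalues are shown below to be positive. The first $N$ span the graph of the matrix $K$ from Part I.

Let $w$ lie in the span of the others. Then $Gw$ is orthogonal to the graph of $J$, so $(Gw)_1=-J^\top(Gw)_2$. The block estimates give $\|Lw_1\|\lesssim\theta\|w_2\|$, and hence
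$$w^\top Hw=(1+o(1))h\|w_2\|^2,\qquad\|Gw\|\le(1+o(1))\|G_{22}w_2\|+O(\theta^2)\|w_2\| .$$

Let $\Pi$ project onto $\mathrm{col}(X_1)$, and put $Y=(X_2^\top(I-\Pi)X_2-\mu^2I)/(\mu\theta)$. We have $X_2^\top\Pi X_2=O(\theta^2)$, and chi-square tails give $\Delta_{22}=\mu^2I+O(\mu^2\sqrt{\log d/M})$ with high probability. Thus $G_{22}=b\mu\theta(Y+o(1))$. The Gaussian singular value bound gives $\|Y\|\le2+o(1)$. As $d'/M\to0$, the spectral distribution of this normalized Wishart matrix tends to the semicircle law on $[-2,2]$ (Bai & Yin, 1988).

Since $c=o(d)$, Courant–Fischer applied to vectors in $\mathcal S^\perp$ shows that the $c$-th generalized eigenvalue is at least $(4-o(1))(b\mu\theta)^2/h$. Therefore $\|Yw_2\|\ge(2-o(1))\|w_2\|$. For a deterministic $\delta\to0$ slowly enough, $w_2$ lies within $o(\|w_2\|)$ of the spectral subspace $\{|Y|\ge2-\delta\}$. That subspace has dimension $o(d)$ and, given $X_1$, is independent of the Gaussian matrix $Q$. Hence $\|Q^\top w_2\|=o(\|w_2\|)$, uniformly in $w$.

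Also $\|Kw_1\|\lesssim(\theta^2/h)\|w_2\|=o(\|w_2\|)$. The vectors $w_2-Kw_1$ thus form a space $\mathcal V$ with $\Pi_{\mathcal V}Q=o(1)$. Now $\mathrm{row}(T)$ is the orthogonal sum of $\{0\}\times\mathcal V$ and the graph of $(I-\Pi_{\mathcal V})K=\varrho(QP+o(1))$. Lemma A.5 completes the proof. □

**Lemma A.6. (Calibrated Synthetic Statistics).** *In the setting of Theorem 4.1, let $\bar R=\frac1N\sum_iR_i$ and $\gamma=g/a$. With probability tending to one, there is $0\le t\lesssim1$ such that*
$$\bar R_{11}=tsI+\gamma^2s\mathbf 1\mathbf 1^\top+L\,o(1)\,L,\qquad\|\bar R_{21}L^{-1}\|\lesssim\theta,\qquad\|\bar R_{22}\|=o(s).$$

*Proof.* The last bound follows from Lemma A.3, since now $\theta_n^2=o(s)$.

**For the semantic block.** Fix client $i$. We have $FF^\top\lesssim H$, $H_{11}\lesssim L^2$ and $\|H_{22}\|=o(s)$. So Lemma A.2(3) gives $XT^\top=XH^{-1}G+o(\sqrt s)$. Put $\mathcal A=aX\Delta^{-1}X^\top+bI$ and $\gamma'=b(a+g)/a$. From $G=\gamma H-\gamma'\Delta$ and $\mathcal AX=X\Delta^{-1}H$, we get
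$$XH^{-1}G=\gamma X-\gamma'\mathcal A^{-1}X .$$
The definition of $\mathcal A$ also gives
$$\|\mathcal A^{-1}X_1\Delta_{11}^{-1/2}\|^2\le1/(ab). \tag{9}$$

Let $Z=(aX_2\Delta_{22}^{-1}X_2^\top+bI)^{-1}$ and $\bar z=\mathrm{tr}Z/n$. The matrix $Z$ is bounded, independent of $X_1$, and invariant in law under orthogonal conjugation. Apply concentration on the sphere to a $1/4$-net of the unit sphere of $\mathrm{col}(X_1)$. With probability $1-O(e^{-N})$, for $j=1,2$, the compression of $Z^j$ to $\mathrm{col}(X_1)$ is
$$(\mathrm{tr}Z^j/n)I+O(\sqrt{N/n})=(\mathrm{tr}Z^j/n)I+O(1/N). \tag{10}$$
A union bound makes this hold for all clients.

Decompose $x\in\mathbb R^N$ as $x^\circ+\phi\mathbf 1_{-i}+x_ie_i$, where $x^\circ_i=0$ and $\mathbf 1^\top x^\circ=0$. Each of $\|x^\circ\|$, $N|\phi|$ and $|x_i|$ is $O(\|Lx\|/\sqrt s)$. By Lemma A.1(2) and (9), both $x_iX_1e_i$ and $\phi\mathcal A^{-1}X_1\mathbf 1_{-i}$ are $o(\|Lx\|)$.

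Let $y=X_1x^\circ$. Polarizing Lemma A.1(2) gives $\Delta_{11}^{-1/2}X_1^\top y=\frac12\Delta_{11}^{1/2}x^\circ+O(N^{-1/2}\|y\|)$. By (10) and $\|X_1\Delta_{11}^{-1/2}\|\le\sqrt N$,
$$\Delta_{11}^{-1/2}X_1^\top Zy=\tfrac{\bar z}2\Delta_{11}^{1/2}x^\circ+o(\|y\|).$$
Since $\mathcal AZy=y+aX_1\Delta_{11}^{-1}X_1^\top Zy$, applying $\mathcal A^{-1}$ and (9) yields $\mathcal A^{-1}y=Zy/(1+a\bar z/2)+o(\|y\|)$. With $Z'=\gamma I-\gamma'Z/(1+a\bar z/2)$, we conclude that
$$XT^\top(x,0)=Z'y+\gamma\phi X_1\mathbf 1_{-i}+o(\|Lx\|).$$
Take squared norms, using (10), Lemma A.1(2) and $\langle Lx^\circ,L\mathbf 1_{-i}\rangle=0$. With $t_i=\mathrm{tr}(Z'^2)/n$, this gives
$$x^\top(R_i)_{11}x=t_is(\|x\|^2-x_i^2)+\gamma^2s(\mathbf 1^\top x-x_i)^2+o(\|Lx\|^2).$$
Averaging over $i$ proves the first claim, with $t=\frac1N\sum_it_i$.

**For the cross block.** Let $E_i=(R_i)_{21}L^{-1}$. Since $R_i\succeq0$, Lemma A.3 gives $\|E_i\|\le C\theta_n$ for a constant $C$. Replace $E_i$ by zero when this bound fails, which changes nothing on the event of Lemma A.1.

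Under the unconditional law, the $E_i$ are independent and invariant under signed permutations of their rows. Thus $\mathbb E[E_jE_j^\top]=(\mathbb E\|E_j\|_F^2/d')I$, and $\mathbb E\|E_i^\top E_j\|_F^2\lesssim N^2\theta_n^4/d'$ for $i\ne j$. Hence
$$\mathbb E\sum_{i\ne j}\|E_i^\top E_j\|\lesssim N^3\theta_n^2/\sqrt{d'}=o(\theta_n^2).$$
By Markov's inequality, $\|\sum_iE_i\|^2\lesssim N\theta_n^2=N^2\theta^2$ with probability tending to one. □

**Proof of Theorem 4.1.** By (2), the synthetic second moment is $\bar R+\tau^2I$. The server therefore solves (1) with $\omega=0$, $H=A[\bar R]+hI$ and $G=B[\bar R]$, where $h=4(1-p)s$.

First let $c=N$. Lemma A.6 gives $\mathrm{Diag}\,\bar R_{11}=(t+\gamma^2)sI+o(s)$. So Lemma A.4 applies for some $\varepsilon=o(1)$, with $(a,g)$ replaced by $((1-p)^2,b)$, with $Q=\bar R_{21}L^{-1}/\theta$, and with
$$\hat G=b\gamma^2(I-2P),\qquad\hat H=(1-p)^2\gamma^2(I-P)+\big((1-p)t+b\gamma^2+h/s\big)P .$$
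By (5) and Lemma A.5, $1-r_k\le\|Ke_k\|^2\lesssim\theta^2/s\asymp d^{1/5}/M$.

For $c>N$, the matrix $TH^{1/2}$ is a best rank-$c$ approximation of $F$, and $\sigma_N(F)>\sigma_{N+1}(F)$. The row space thus contains the one for width $N$, so $r_k$ can only increase. □

**Proof of Proposition 4.2.** By equivariance, the expected error is unchanged if a Haar rotation $O$ is applied to both the data and the target $e_k$. Write each original sample as $y+\mu\xi$. Reveal all the vectors $y$, and also $Oe_j$ for $j\in[N]\setminus\{k\}$. This can only lower the Bayes risk.

Now $v=Oe_k$ is uniform on the unit sphere of a known space of dimension $d'+1$. A sufficient statistic is $\hat v=v+\varsigma\xi'$, where $\xi'$ is standard Gaussian in that space and $\varsigma^2=\mu^2/\sum y_k^2$, the sum being over all samples.

Let $\psi$ be the angle between $v$ and $\hat v$. The posterior is invariant under orthogonal maps fixing $\hat v$. Its second moment therefore has the eigenvalue $\mathbb E[\sin^2\psi\mid\text{observations}]/d'$ with multiplicity $d'$. Any $N$-dimensional output thus has
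$$\mathbb E[1-r_k]\ge(1-N/d')\,\mathbb E\sin^2\psi .$$
In probability, $\sum y_k^2=(2+o(1))sM$. So $\varsigma^2d'=(2+o(1))d^{1/5}/M\to0$, and $\sin^2\psi=(1+o(1))\varsigma^2d'$. Fatou's lemma gives the claim. □
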